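\documentclass[]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm, mathtools}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\O}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\gw}{gw}

\begin{document}
\title{Profit sharing graphs inside the core of every convex game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If the profit of an exchange comes from a fixed set of bilateral trades, the core payments are the maximum flows of a profit sharing graph, and flow algorithms find the egalitarian allocation. A general convex game has no such graph. We show that it has one along every segment of its core, up to a polylogarithmic factor. Any two core payments of a convex game with $n$ players are connected by bilateral transfers such that, for all coalitions simultaneously, the total amount entering and leaving the coalition is $\O(\log^{3/2} n)$ times the sum of its two excesses. This is an existence result, and it extends to all polytopes with few edge directions. It implies that every matroid satisfies a fractional form of strong base orderability up to the same factor.

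As an application, we give an explicit combinatorial exchange whose core is described by a small equal flow problem. Every submodular flow model of size at most $\exp(n^{1/17})$ that produces only core payments removes a vanishing fraction of the inequality in a suitable random endowment, drawn after the model is fixed. The egalitarian allocation removes all of it.
\end{abstract}

\section{Introduction}
Once a combinatorial exchange has selected its winning bids, the profit must be divided among the participants. Cooperative game theory asks for a division in the \emph{core}, so that no coalition does better on its own. For convex games, the \emph{egalitarian allocation} of Dutta and Ray is the most equal such division (cf.~\cite{DR}). Heller and Krumke~\cite{HK} fix the winning bids and build a \emph{profit sharing graph} whose maximum flows are core payments. They then obtain the egalitarian allocation as an almost equal flow. Their construction raises two questions. How much of the flow structure is present in an arbitrary convex game? And can a larger network, or a network with arbitrary convex games built into it, handle the whole exchange instead of a fixed set of winning bids?

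The exact answer to the first question is negative. For matroids, the relevant property of flows is \emph{strong base orderability}, which already fails for the graphic matroid of $K_4$ (cf.~\cite[Chapter~42]{Sch}). Harks and Timmermans~\cite{HT} study the special polymatroids in which any two points are connected by a flow along symmetric exchanges. B\'erczi and Schwarcz~\cite{BS} study a different relaxation, in which circuits are covered by a sparse graph. For arbitrary convex games one can use the approximation of submodular functions by directed cuts, which loses a factor of order $n^2$ (cf.~\cite{Dev}). An early sign that more is true is an argument of Razborov~\cite{Raz92}. It bounds a non-negative symmetric submodular function on any Boolean combination of given sets by a constant times the sum of its values on these sets.

The second question belongs to a program of Fiorini and Pashkovich~\cite{FP}. They prove lower bounds for uncapacitated flow formulations and ask for separations between modeling tools such as flows, polymatroids and polymatroid intersections. Lower bounds for general linear programs do not apply to the last two tools, since a matroid polytope can itself require an exponentially large linear program (cf.~\cite{Rot}).

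We answer the first question up to a factor $\O(\log^{3/2}n)$. Any two core payments of a convex game are connected by bilateral transfers whose volume across every coalition is at most this factor times the sum of the coalition's two excesses (Theorem~\ref{thm:transfer}). Consequently, a middle part of relative length $\Omega(\log^{-3/2}n)$ of every segment in the core is covered by a profit sharing graph all of whose maximum flows are core payments. The proof uses only that the core has few edge directions, and we give it for general polytopes (Theorem~\ref{thm:edges}). We do not know whether the factor has to grow with $n$.

With this, we answer the second question in the negative for models that are fixed before the endowments of the players are known and that produce only approximate core payments (Theorem~\ref{thm:exchange}). The result covers submodular flows, and hence polymatroid intersection, with arbitrary real data. We also show that submodular flow models of size $\exp(n^{o(1)})$ approximate some symmetric $n$-dimensional polytopes with $\O(n)$ facets only within $n^{1/2-o(1)}$, and that this exponent is optimal (Corollary~\ref{cor:ratio}).

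Section~\ref{sec:prelim} fixes the notation for games and flows. Section~\ref{sec:main} proves the transfer theorem and two limits to strengthening it. Section~\ref{sec:exchange} applies it to exchanges, and Section~\ref{sec:outlook} lists open questions.

\section{Preliminaries}\label{sec:prelim}
We write $x(S)=\sum_{i\in S}x_i$ and denote the incidence vector of $S$ by $\one_S$.

\subsection{Game Theory}
A \emph{cooperative game} $(N,v)$ has $n=|N|$ players and a characteristic function $v\colon 2^N\to\R$ with $v(\emptyset)=0$. The \emph{excess} of a coalition $S$ under a payment $x\in\R^N$ is
\[
\ex_x(S)\coloneqq x(S)-v(S).
\]
The \emph{core} consists of the payments with $\ex_x(N)=0$ and $\ex_x(S)\ge 0$ for all $S$. The game is \emph{convex} if $v$ is supermodular. The cores of convex games are exactly the base polytopes of submodular functions, and each of their edges is parallel to a vector $\one_{\{i\}}-\one_{\{j\}}$ (cf.~\cite{Fuj}).

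In a convex game, the egalitarian allocation (EA) is the core payment that Lorenz dominates all others. About non-convex games we only need the following fact: if the equal division of $v(N)$ lies in the core, then it is the EA (cf.~\cite{DR}).

\subsection{Transfers and Profit Sharing Graphs}
A \emph{transfer scheme} from $x$ to $y$ specifies amounts $t_{ij}\ge0$ paid by $i$ to $j\neq i$ such that $y_i-x_i=\sum_j(t_{ji}-t_{ij})$ for all $i$. Its \emph{traffic} across $S$ is
\[
t(\delta S)\coloneqq\sum_{i\in S,\,j\notin S}(t_{ij}+t_{ji}).
\]

We use the \emph{profit sharing graph} of~\cite{HK} in its simplest form. It has a node for every player and for every trade $\{i,j\}$. The source sends at most the profit $w_{ij}\geq 0$ to the trade. Uncapacitated edges lead from the trade to $i$ and $j$, and from the players to the sink. A maximum flow therefore splits each profit between the two parties. A player is paid its inflow plus a fixed base amount, which may be negative.

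If the value of a coalition is the sum of its base amounts and its internal profits, these payments form the core. Two of them are connected by transferring the difference of the two splits on every trade. The excess of $S$ is the sum of its shares in the trades that cross $S$, so this scheme satisfies
\begin{align}\label{eq:exact}
t(\delta S)\le \ex_x(S)+\ex_y(S)\qquad\text{for all }S\subseteq N.
\end{align}

\subsection{Submodular Flows and Equal Flows}
A \emph{submodular flow model} of size $m\ge2$ consists of a directed graph $(V,E)$ with $|V|+|E|\le m$, bounds $l,u\in\R^E$, a convex game $(V,w)$ with $w(V)=0$, and an affine map $\pi\colon\R^E\to\R^n$. A flow $f$ is \emph{feasible} if $l\le f\le u$ and its vector $\partial f$ of net inflows lies in the core of $(V,w)$. We assume that a feasible flow exists. The \emph{payments} of the model are the vectors $\pi(f)$ for feasible $f$.

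This is the framework of Edmonds and Giles (cf.~\cite{EG,Fuj}). It contains ordinary flows, cores of convex games and intersections of two such cores. The description of $w$ does not count towards the size.

In an \emph{equal flow problem}, an ordinary network comes with \emph{homologous} edge sets, and all edges of one set must carry the same amount (cf.~\cite{HHK}).

\section{Profit Sharing Graphs for Convex Games}\label{sec:main}
Our aim is to prove \eqref{eq:exact} for all convex games, up to a small factor. By duality, this comes down to extending an inequality from the edges of a polytope to its chords.

We do this by optimizing over the polytope with random weights and comparing second derivatives of the optimal value. Random objectives of this kind are familiar from the analysis of the shadow vertex method (cf.~\cite{ST}). The comparison is modeled on the Sudakov--Fernique inequality (cf.~\cite{AGM}), and the use of a stable law to represent an $\ell_1$-norm is standard (cf.~\cite{Ind}).

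For $p=(p_0,p_1,\dots,p_k)$ let $\|p\|\coloneqq\sum_{i=1}^k|p_i|$. Note that $p_0$ is left out.

\begin{lemma}\label{lem:key}
Let $M\ge 2$ and $1\le k\le M$. Let $P\subseteq\R\times\R^k_{\ge0}$ be a polytope with at most $M$ edge directions, and suppose that every edge direction $e$ satisfies $|e_0|\le\|e\|$. Then
\[
|x_0-y_0|\le C\log^{3/2}(M)\,\bigl(\|x\|+\|y\|\bigr)\qquad\text{for all }x,y\in P,
\]
where $C$ is an absolute constant.
\end{lemma}
\begin{proof}
Put $\Delta=|x_0-y_0|$, $\sigma_i=x_i+y_i$ and $\sigma=\sum_{i=1}^k\sigma_i$. We may assume that all $\sigma_i$ are positive, by translating $P$ by $(0,\varepsilon,\dots,\varepsilon)$ and letting $\varepsilon\to0$. Set
\[
L=3\sqrt{2\ln(16M)},\qquad T=3\bigl(L+8+8\ln(8M)\bigr)\sigma .
\]
We show that $\Delta\le 8LT$.

\emph{Step 1: random weights.} Let $Z,Z_1,\dots,Z_k$ be independent standard normal variables and let $\xi_i=1/|Z_i|$. The density of $\xi$ on $(0,\infty)^k$ is
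\begin{align}\label{eq:density}
\gamma(\xi)=\prod_{i=1}^k\sqrt{2/\pi}\;\xi_i^{-2}\exp\bigl(-1/(2\xi_i^2)\bigr),
\qquad\text{so}\qquad \partial_i(\xi_i^2\gamma)=\gamma/\xi_i .
\end{align}
For $b\in\R^k$ let $Q_b(\xi)=(\sum_i b_i^2\xi_i^2)^{1/2}$. The classical identity $\E\exp(-a^2/(2Z^2))=\exp(-|a|)$ shows, by comparing Laplace transforms of the squares, that $Q_b(\xi)$ has the same law as $\|b\|_1/|Z|$.

Let $\mathcal B$ consist of the $k$ unit vectors and one vector $(e_1,\dots,e_k)$ for each edge direction $e$. These are at most $2M$ non-zero vectors. With $W(\xi)=\sum_i(L+\xi_i)\sigma_i$, define
\[
\psi(\xi)=\min\Bigl\{1,\ \ln\frac{T}{W(\xi)},\ \min_{b\in\mathcal B}\ \ln\frac{L\,Q_b(\xi)}{\|b\|_1}\Bigr\}.
\]
This function is locally Lipschitz, and $\xi_i\,\partial_i\psi\le1$ almost everywhere. The set $\{\psi\ge0\}$ is compact, and on it we have
\begin{align}\label{eq:good}
1/\xi_i\le L,\qquad W(\xi)\le T,\qquad e_0^2\le L^2\sum_{i=1}^k\xi_i^2e_i^2
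\end{align}
for all $i$ and all edge directions $e$.

We claim that $\Pr[\psi=1]\ge1/2$. For each $b\in\mathcal B$, the event $Q_b<3\|b\|_1/L$ has probability $\Pr[|Z|>L/3]\le1/(8M)$. Together, these events have probability at most $1/4$. The probability that some $\xi_i$ exceeds $8M$ is at most $1/8$. Finally, $\E[\xi_i;\,\xi_i\le 8M]\le1+\ln(8M)$. By Markov's inequality, the sum of $\sigma_i\xi_i$ over the $i$ with $\xi_i\le8M$ exceeds $8(1+\ln(8M))\sigma$ with probability at most $1/8$. If none of these events occurs, all logarithms in the definition of $\psi$ are at least $\ln3>1$. This proves the claim.

\emph{Step 2: the optimal value.} For $s\in\R$ let
\[
G(\xi,s)=\max_{p,q\in P}\Bigl[s(p_0-q_0)-\sum_{i=1}^k(L+\xi_i)(p_i+q_i)\Bigr].
\]
The function $G$ is convex, piecewise linear and even in $s$. Write $G_s$ and $G_i$ for its derivatives with respect to $s$ and $\xi_i$. Where $G$ is differentiable, a maximizing pair satisfies $G_s=p_0-q_0$ and $-G_i=p_i+q_i\ge0$. Moreover, $sG_s\geq 0$. Hence
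\begin{align}\label{eq:euler}
0\le\sum_{i=1}^k(L+\xi_i)(-G_i)=|s|\,|G_s|-G .
\end{align}
Inserting $(x,y)$ and $(y,x)$ for $(p,q)$ gives
\begin{align}\label{eq:lower}
G(\xi,s)\ge|s|\Delta-T\qquad\text{whenever }\psi(\xi)\ge0 .
\end{align}

Let $h$ be the support function of $P$. The walls between its linear pieces are the normal cones of the edges of $P$, and across each wall the gradient jumps by the corresponding edge vector. The distributional Hessian of $h$ is therefore $\sum_e ee^{\top}\mu_e$ with non-negative measures $\mu_e$. Since
\[
G(\xi,s)=h(s,-L\one-\xi)+h(-s,-L\one-\xi),
\]
there are non-negative measures $\nu_e$ with $G_{ss}=\sum_e e_0^2\nu_e$ and $G_{ii}=\sum_e e_i^2\nu_e$. By \eqref{eq:good}, we obtain the inequality of measures
\begin{align}\label{eq:wave}
G_{ss}\le L^2\sum_{i=1}^k\xi_i^2\,G_{ii}\qquad\text{on }\{\psi\ge0\}\times\R .
\end{align}

\emph{Step 3: integration by parts.} Let
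\[
\omega(\xi,s)=\gamma(\xi)\max\{0,\ \psi(\xi)-2L|s|\},\qquad
\Omega=\{\omega>0\},\qquad I=\int_\Omega\gamma\,|G_s| .
\]
The function $\omega$ is non-negative and Lipschitz, with compact support inside $\{\psi\ge0\}\times\R$. We may therefore integrate \eqref{eq:wave} against $\omega$ and move one derivative to the test function. The left-hand side becomes $-\int G_s\,\partial_s\omega=2LI$. For the right-hand side, \eqref{eq:density} and \eqref{eq:good} give
\[
\partial_i(\xi_i^2\omega)\le\gamma\cdot(1/\xi_i+\xi_i)\le\gamma\cdot(L+\xi_i)
\]
almost everywhere on $\Omega$. Almost everywhere outside $\Omega$, this derivative vanishes. Using $-G_i\ge0$ and \eqref{eq:euler}, we get
\[
2LI\le L^2\int_\Omega\gamma\cdot\bigl(|s|\,|G_s|-G\bigr).
\]
On $\Omega$ we have $|s|\le1/(2L)$, so $\int_\Omega\gamma\le1/L$. We also have $-G\le T$ by \eqref{eq:lower}. Thus $2LI\le LI/2+LT$, which implies $I\le T$.

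On the other hand, \eqref{eq:euler} and \eqref{eq:lower} give $|s|\,|G_s|\ge G\ge|s|\Delta-T$ on $\Omega$. Consider the part of $\Omega$ where $\psi=1$ and $1/(4L)\le|s|<1/(2L)$. There $|G_s|\ge\Delta-4LT$, and by Step~1 the integral of $\gamma$ over this part is at least $1/(4L)$. It follows that $\Delta-4LT\le4LI\le4LT$.
\end{proof}

We now dualize. The following statement depends neither on the dimension nor on the number of facets.

\begin{theorem}[Edge Decomposition]\label{thm:edges}
Let $P$ be a polytope, and let $D$ be a set of at most $M$ vectors, $M\ge2$, such that every edge of $P$ is parallel to one of them. For all $x,y\in P$ there is a representation $y-x=\sum_{e\in D}\lambda_e e$ such that every affine function $s(p)=\langle a,p\rangle+\beta$ that is non-negative on $P$ satisfies
\begin{align}\label{eq:variation}
\sum_{e\in D}|\lambda_e|\,|\langle a,e\rangle|\le K\bigl(s(x)+s(y)\bigr),\qquad K=\O(\log^{3/2}M).
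\end{align}
\end{theorem}
\begin{proof}
Assume $x\ne y$ and discard the vectors of $D$ that are not parallel to an edge. The remaining ones span the direction space of the affine hull of $P$. On this hull, every admissible $s$ is a non-negative combination of the slack functions of the facets and the constant $1$. By the triangle inequality, it suffices to treat the facets. For each facet, the representations $\lambda$ satisfying \eqref{eq:variation} form a convex set in $\R^D$. By Helly's theorem, it suffices to treat any $k\le M+1$ facets at a time. Let $s_1,\dots,s_k$ be their slack functions, with linear parts $a_1,\dots,a_k$.

Let $K=C\log^{3/2}(M+1)$ and suppose that no representation works for all $k$ functions. Then the non-empty, upward closed polyhedron
\[
\Bigl\{r\in\R^k:\ \exists\lambda\text{ with }\sum_e\lambda_ee=y-x\text{ and }r_i\ge\sum_e|\lambda_e||\langle a_i,e\rangle|\text{ for all }i\Bigr\}
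\]
does not contain the point with entries $K(s_i(x)+s_i(y))$. A separating hyperplane gives weights $\alpha_i\ge0$ such that, with $\ell_e=\sum_i\alpha_i|\langle a_i,e\rangle|$,
\[
\min\Bigl\{\sum_e\ell_e|\lambda_e|:\ \sum_e\lambda_ee=y-x\Bigr\}>K\sum_i\alpha_i\bigl(s_i(x)+s_i(y)\bigr).
\]
By linear programming duality, this minimum equals $\varphi(y-x)$ for a linear function $\varphi$ with $|\varphi(e)|\le\ell_e$ for all $e\in D$.

Let $P'$ be the image of $P$ under $p\mapsto(\varphi(p),\alpha_1s_1(p),\dots,\alpha_ks_k(p))$. The preimage of an edge of $P'$ is a face of $P$, and some edge of this face is not mapped to a point. So every edge of $P'$ is parallel to the image of a vector of $D$ under the linear part of this map. Hence Lemma~\ref{lem:key} applies to $P'$, with $M+1$ in place of $M$. It gives $\varphi(y-x)\le K\sum_i\alpha_i(s_i(x)+s_i(y))$, a contradiction.
\end{proof}

For the core of a convex game, a step along an edge direction is a bilateral transfer. This gives our main result.

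\begin{theorem}[Transfer Theorem]\label{thm:transfer}
For $n\geq 2$ there is a number $K_n=\O(\log^{3/2}n)$, $K_n\ge1$, such that the following holds for all core payments $x,y$ of every convex game with at most $n$ players.
\begin{enumerate}
\item[(i)] There is a transfer scheme from $x$ to $y$ with $\O(n)$ non-zero transfers and
\[
t(\delta S)\le K_n\bigl(\ex_x(S)+\ex_y(S)\bigr)\qquad\text{for all }S\subseteq N .
\]
\item[(ii)] There is a profit sharing graph with $\O(n)$ trades in which every maximum flow gives a core payment, and in which two maximum flows give the payments $\frac{x+y}{2}\pm\frac{y-x}{2K_n}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:edges} to the core and the vectors $\one_{\{i\}}-\one_{\{j\}}$. For the function $s(p)=\ex_p(S)$, the left-hand side of \eqref{eq:variation} is the traffic across $S$. This gives a scheme $t$ with the desired traffic.

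To make it sparse, we use that every weighted graph on $n$ nodes has a reweighted subgraph with $\O(n)$ edges in which each cut has between one and two times its original weight (cf.~\cite{BSS}). Apply this to the weights $t_{ij}+t_{ji}$. Since $y(S)-x(S)\le t(\delta S)$ for all $S$, the max-flow min-cut theorem gives a flow with net inflows $y-x$ within the new weights. Its traffic across $S$ is at most $2t(\delta S)$. This proves (i).

For (ii), take the scheme $t$ from (i) and give the trade $\{i,j\}$ the profit $(t_{ij}+t_{ji})/K_n$. Choose the base amounts so that splitting all profits equally gives $z=(x+y)/2$. Any other splitting changes the payment of $S$ by at most $t(\delta S)/(2K_n)\le\ex_z(S)$, so it gives a core payment. Giving $t_{ij}/K_n$ to $j$ and $t_{ji}/K_n$ to $i$ on every trade yields $z+(y-x)/(2K_n)$. The opposite splitting yields $z-(y-x)/(2K_n)$.
\end{proof}

\begin{corollary}[Matroids]\label{cor:matroid}
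Let $A$ and $B$ be bases of a matroid on $n\geq 2$ elements with rank function $r$. There is a random bijection between $A\setminus B$ and $B\setminus A$ such that, for every set $S$, the expected number of matched pairs with exactly one element in $S$ is at most
\[
K_n\bigl(2r(S)-|S\cap A|-|S\cap B|\bigr).
\]
\end{corollary}
\begin{proof}
The game $v=-r$ is convex, and $-\one_A$ and $-\one_B$ are core payments. Decompose the scheme of Theorem~\ref{thm:transfer} into paths and cycles. Drop the cycles and replace each path by a direct transfer between its ends. This does not increase any traffic. The result is a doubly stochastic matrix indexed by $B\setminus A$ and $A\setminus B$, and hence a convex combination of bijections.
\end{proof}

A matroid is strongly base orderable exactly if, for any two bases, a single bijection satisfies this bound with $1$ in place of $K_n$.

We close the section with two limits of Theorem~\ref{thm:transfer}. First, one might hope to bound the amount that a coalition pays out by its initial excess alone, as is possible in a profit sharing graph. A matrix used by Razborov~\cite{Raz90} shows that this fails by an almost linear factor.

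\begin{proposition}
For infinitely many $n$ there is a convex game with core payments $x,y$ such that, in every transfer scheme from $x$ to $y$, some coalition $S$ with $\ex_x(S)\le1$ pays at least $n^{1-o(1)}$ to players outside $S$.
\end{proposition}
\begin{proof}
Let $c=4^k$. Index the rows and columns of a matrix $A$ by the $k$-subsets of $\{1,\dots,c\}$, with $A_{IJ}=1$ if $I\cap J=\emptyset$ and $A_{IJ}=0$ otherwise. This is the adjacency matrix of a Kneser graph. Its eigenvalues $(-1)^j\binom{c-k-j}{k-j}$, $0\le j\le k$, are non-zero. Let the players be the set $B$ of unit vectors and the set $B'$ of columns of $A$. Then $n=2\binom ck$ and $c=n^{o(1)}$. Put $v=-\operatorname{rank}$, $x=-\one_B$ and $y=-\one_{B'}$.

Every transfer scheme contains paths of total value $n/2$ from $B'$ to $B$. Identify $B$ with the rows of $A$. If $A$ is constant on a rectangle $X\times Y$, then $S=(B\setminus X)\cup Y$ has $\ex_x(S)\le1$, and every path from $Y$ to $X$ leaves $S$.

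For each $h\in\{1,\dots,c\}$, give weight $1$ to the rectangle $\{I:h\in I\}\times\{J:h\in J\}$. For each $H\subseteq\{1,\dots,c\}$, give weight $4^k/2^c$ to $\{I:I\subseteq H\}\times\{J:J\cap H=\emptyset\}$. The matrix is constant on these rectangles. They cover every entry with weight at least $1$ and have total weight $2c$. Hence one of the corresponding coalitions pays out at least $n/(4c)$.
\end{proof}

Second, the theorem cannot be made algorithmic for games given by an oracle. For an explicit list of coalitions, suitable transfers can be found by linear programming. For all coalitions at once, a construction of Svitkina and Fleischer~\cite{SF} gives the following.

\begin{proposition}
Consider a randomized algorithm that receives core payments $x$ and $y$, evaluates $v$ polynomially often and returns a transfer scheme from $x$ to $y$. For all large even $n$ there is a convex instance on which, with probability at least $1/4$, some coalition satisfies
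\[
t(\delta S)\ge\frac{\sqrt n}{8\ln n}\bigl(\ex_x(S)+\ex_y(S)\bigr)>0 .
\]
\end{proposition}
\begin{proof}
Fix $z\in\{-1,1\}^N$ with $z(N)=0$, and let $x=z/2$, $y=-z/2$ and $b=\sqrt n\ln n$. For a uniformly random set $H$ of $n/2$ players, put
\[
g(S)=\min\{|S|,\,n-|S|\},\qquad g_H(S)=\min\{g(S),\ b+|S\triangle H|\}.
\]
Both functions are submodular. For $g_H$, this holds because $(g_H(S)+|S|)/2$ is the truncation at $n/2$ of the monotone submodular function $\min\{|S\cap H|,\,n/4+b/2\}+|S\setminus H|$. The payments $x,y$ lie in the core of $-g/2$. If $|z(H)|\le b$, they also lie in the core of $-g_H/2$, where $\ex_x+\ex_y=g_H$.

For fixed $S$, the event $g_H(S)\ne g(S)$ requires $|S\triangle H|<n/2-b$. By Hoeffding's inequality, this event and the event $|z(H)|>b$ have probability $\exp(-\Omega(\ln^2n))$. So with probability $1-o(1)$ the instance $-g_H/2$ is valid and the algorithm returns the same scheme as on $-g/2$.

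That scheme is independent of $H$ and transfers at least $n/2$ in total. The set $H$ separates each pair with probability at least $1/2$. Thus, with probability at least $1/3$, a quarter or more of the total crosses $H$. In this case $t(\delta H)\ge n/8$, while $g_H(H)=b$. Averaging over $H$ gives the instance.
\end{proof}

\section{Application to Combinatorial Exchanges}\label{sec:exchange}
The transfer theorem lets us replace the convex game in a submodular flow model by ordinary edges. We use this to bound the \emph{Gaussian width}
\[
\gw(R)\coloneqq\E\sup_{x\in R}\langle g,x\rangle
\]
of the set $R$ of payments, where $g$ is a standard normal vector.

We first treat ordinary circulations. We need the localization theorem of Schild, Rao and Srivastava~\cite[Theorem~1.5]{SRS}. Let $B$ be the edge-node incidence matrix of a graph with $\nu\geq 2$ nodes, and let $D$ be a positive diagonal matrix. Then the matrix of absolute values of the orthogonal projection onto the column space of $DB$ has spectral norm $\O(\log^2\nu)$. Localization has been combined with reweighting before, for oblivious routing (cf.~\cite{Gor}).

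\begin{lemma}\label{lem:circ}
Let $H$ be a directed graph with at most $\mu$ edges, $\mu\ge2$, and lengths $\ell_e\ge0$. Call $\ell(c)=\sum_e\ell_e|c_e|$ the length of a signed circulation $c$. Let $A$ be a linear map with $\|Ac\|_2\le\ell(c)$ for all signed circulations $c$. Then
\[
\gw\{Ac:\ c\text{ is a signed circulation},\ \ell(c)\le1\}=\O(\log^{5/2}\mu).
\]
\end{lemma}
\begin{proof}
By subdividing edges, which changes $\mu$ by a constant factor, we may assume that $H$ is simple. We may also assume that all lengths are positive, by adding $\varepsilon$ to each and using monotone convergence. Let $U$ be the space of the vectors $(\ell_ec_e)_e$. Regard $A$ as a map on $U$, so that $\|Az\|_2\le\|z\|_1$.

Let $z(g)$ be a vertex of $\{z\in U:\|z\|_1\le1\}$ that maximizes $\langle g,Az\rangle$. Put $p_e=\E|z_e(g)|+1/\mu$, so that $\sum_ep_e\le2$. Let $\Pi$ be the orthogonal projection onto $\{(z_e/\sqrt{p_e})_e:z\in U\}$. This space is a diagonal rescaling of the cycle space, so the localization theorem applies to $\mathrm{Id}-\Pi$. Hence the matrix $(|\Pi_{e'e}|)$ has spectral norm $\kappa=\O(\log^2\mu)$.

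Let $u^e\in U$ have the entries $u^e_{e'}=\sqrt{p_{e'}/p_e}\;\Pi_{e'e}$. Then $z=\sum_ez_eu^e$ for every $z\in U$, and
\[
\sum_ep_e\|u^e\|_1=\sum_{e,e'}\sqrt{p_ep_{e'}}\,|\Pi_{e'e}|\le2\kappa .
\]
The variable $X_e=\langle g,Au^e\rangle$ is centered normal with standard deviation at most $\|u^e\|_1$. For $\tau=\sqrt{2\ln\mu}\ge1$, the variable $\max\{0,|X_e|-\tau\|u^e\|_1\}$ therefore has mean at most $\|u^e\|_1/\mu$. Since $|z_e(g)|\le1$,
\[
\E\langle g,Az(g)\rangle\le\sum_e\E\bigl[|z_e(g)|\,|X_e|\bigr]\le\sum_e\|u^e\|_1\bigl(\tau\,\E|z_e(g)|+1/\mu\bigr)\le2\tau\kappa .\qedhere
\]
\end{proof}

\begin{theorem}[Width of Submodular Flow Models]\label{thm:width}
Let $R\subseteq\R^n$ be the set of payments of a submodular flow model of size $m$. Let $s_1,\dots,s_k$ be affine functions that are non-negative on $R$ and have sum at most $\sigma$ on $R$. Suppose that their linear parts $a_i$ satisfy $\|z\|_2\le\sum_i|\langle a_i,z\rangle|$ for all $z\in\R^n$. Then $\gw(R)=\O(\sigma\log^4m)$.
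\end{theorem}
\begin{proof}
By Farkas' lemma, there are non-negative coefficients such that
\begin{align}\label{eq:farkas}
s_i(\pi(f))=\eta_i&+\sum_{e\in E}\bigl(\alpha_{ie}(f_e-l_e)+\beta_{ie}(u_e-f_e)\bigr)\notag\\
&+\sum_{S\subseteq V}\gamma_{iS}\bigl(\partial f(S)-w(S)\bigr)
\end{align}
for all $f\in\R^E$. Give $e\in E$ the length $\ell_e=\sum_i(\alpha_{ie}+\beta_{ie})$, and put $\gamma_S=\sum_i\gamma_{iS}$. For every ordered pair of distinct nodes, add a new edge whose length is the sum of $\gamma_S$ over the sets $S$ that separate the pair. The resulting graph $H$ has at most $m^2$ edges.

For a signed circulation $c$ in $H$, let $Ac$ be the image of $c|_E$ under the linear part of $\pi$. The linear part of \eqref{eq:farkas} gives
\[
\|Ac\|_2\le\sum_i|\langle a_i,Ac\rangle|\le\sum_{e\in E}\ell_e|c_e|+\sum_S\gamma_S\,|\partial(c|_E)(S)|\le\ell(c).
\]
The last step holds because the net inflow of $c|_E$ into $S$ must leave $S$ on new edges.

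Now let $f$ and $f'$ be feasible flows. Theorem~\ref{thm:transfer}, applied to the game $(V,w)$, gives a transfer scheme $t$ from $\partial f$ to $\partial f'$. Putting $f-f'$ on $E$ and $t$ on the new edges yields a signed circulation $c$ with $Ac=\pi(f)-\pi(f')$. Its length on the new edges is
\[
\sum_S\gamma_S\,t(\delta S)\le K_m\sum_S\gamma_S\bigl(\ex_{\partial f}(S)+\ex_{\partial f'}(S)\bigr).
\]
On an old edge, $|f_e-f'_e|$ is at most $(f_e-l_e)+(f'_e-l_e)$ and at most $(u_e-f_e)+(u_e-f'_e)$. Summing \eqref{eq:farkas} over $i$, for both $f$ and $f'$, we obtain $\ell(c)\le2K_m\sigma$.

Hence a translate of $R$ is contained in $2K_m\sigma$ times the set in Lemma~\ref{lem:circ}. Translations do not change the Gaussian width, and the claim follows.
\end{proof}

We now construct the exchange. Let $q$ be an odd prime. The players are the $n=q^2$ points of the affine plane $\mathbb F_q^2$, and each offers one unit of its own divisible good. Choose $d=(q-1)/2$ directions, and let $\mathcal L$ be the set of the $dq$ lines in these directions. For every $J\in\mathcal L$, an outside buyer bids $q$ per unit for the package containing one unit of each good in $J$, and accepts fractional quantities. This gives the linear production game (cf.~\cite{Owen})
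\[
v(S)=\max\Bigl\{q\sum_{J\in\mathcal L,\,J\subseteq S}\lambda_J:\ \lambda\ge0,\ \sum_{J\ni i}\lambda_J\le1\text{ for all }i\in N\Bigr\}.
\]

Its core is $\{x\ge0:\ x(J)=q\text{ for all }J\in\mathcal L\}$. Indeed, every such $x$ satisfies $v(S)\le x(S)$ by weak duality. Each parallel class shows that $v(N)=n$, and it forces equality in the constraints $x(J)\ge q$.

The core is also the solution set of an equal maximum flow problem with $\O(n^{3/2})$ edges. Join the source to a node for $J$ by one edge per member of $J$, and join this node to the sink with capacity $q$. Then make the $d$ edges of each player homologous.

Suppose that the players also hold endowments $a\in\R^N$. The game becomes $v_a(S)=v(S)+a(S)$, and a payment $x$ from the exchange leaves the players with $x+a$. We let $a$ be the orthogonal projection of $g/(2\sqrt{\ln n})$ onto
\[
Y=\{z\in\R^N:\ z(J)=0\text{ for all }J\in\mathcal L\}.
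\]
Then $a(N)=0$, and we measure inequality by $\|x+a-\one\|_2^2$. Ignoring the endowments and paying $x=\one$ leaves the inequality $\|a\|_2^2$.

\begin{theorem}[Exchanges without Small Flow Models]\label{thm:exchange}
Fix a submodular flow model of size $m\le\exp(n^{1/17})$ all of whose payments satisfy the relaxed core conditions
\[
x\ge0,\qquad x(N)=n,\qquad x(J)\ge q-1\quad\text{for all }J\in\mathcal L .
\]
With probability $1-o(1)$ over $a$, the EA of $v_a$ is the equal division $\one$, while every payment $x$ of the model satisfies
\[
\|x+a-\one\|_2^2\ge(1-o(1))\,\|a\|_2^2 .
\]
The error terms tend to zero as $n\to\infty$, uniformly over the models.
\end{theorem}
\begin{proof}
Put $\theta=2\sqrt{\ln n}$. Each $a_i$ is centered normal with variance at most $\theta^{-2}$. So $a\le\one$ holds with probability at least $1-1/n$. In this case $\one-a$ lies in the core of $v$. Hence $\one$ lies in the core of $v_a$ and is its EA. Since $\dim Y\ge n-dq\ge n/2$, we also have $\|a\|_2^2\ge n/(4\theta^2)$ with probability $1-o(1)$.

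Every point lies on $d$ lines of $\mathcal L$, and two points lie on at most one. Therefore $\sum_Jz(J)^2\ge d\|z\|_2^2-\|z\|_1^2$ for all $z\in\R^N$, which gives
\[
\sqrt d\,\|z\|_2\le\|z\|_1+\sum_{J\in\mathcal L}|z(J)| .
\]
Let $R$ be the set of payments. The functions $x_i/\sqrt d$ and $(x(J)-q+1)/\sqrt d$ are non-negative on $R$ and at $\one$. At these points their sum is $\sigma=(n+dq)/\sqrt d=\O(n^{3/4})$. Theorem~\ref{thm:width} gives $\gw(R)=\O(n^{3/4}\log^4m)$. The displayed inequality also gives $\|x'-\one\|_2\le2\sigma$ for a fixed $x'\in R$.

For every $x\in R$ we have $\|x+a-\one\|_2^2\ge\|a\|_2^2-2X$, where
\[
X=\max_{x\in R}\langle-a,x-x'\rangle+|\langle a,x'-\one\rangle|\ \ge 0 .
\]
By Jensen's inequality, projecting $g$ onto $Y$ does not increase the expected maximum. Hence
\[
\E X\le\bigl(\gw(R)+2\sigma\bigr)/\theta=\O\bigl(n^{3/4+4/17}\bigr)=\O\bigl(n^{67/68}\bigr).
\]
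By Markov's inequality, $X=o(n/\theta^2)$ with probability $1-o(1)$. Together with the lower bound on $\|a\|_2^2$, this proves the theorem.
\end{proof}

The rule that selects a feasible flow may depend on $a$ in any way. In particular, the theorem covers a selection by almost equal flow constraints as in~\cite{HK}. What matters is that the underlying model is fixed and already guarantees the relaxed core conditions. Some restriction of this kind is necessary, since a model that depends freely on $a$ can store the answer.

The width bound also determines, up to logarithms, how well submodular flows approximate centrally symmetric polytopes in the worst case.

\begin{corollary}\label{cor:ratio}
For every $n$ there is a full-dimensional polytope $P=-P\subseteq\R^n$ with at most $4n$ facets and the following property. If the payments $R$ of a submodular flow model of size $m$ satisfy $P/\alpha\subseteq R\subseteq P$, then $\alpha=\Omega(\sqrt n/\log^4m)$. Conversely, every polytope $P=-P\subseteq\R^n$ has such a model with $m=\O(n)$ and $\alpha=\O(\sqrt n)$.
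\end{corollary}
\begin{proof}
By Kashin's theorem (cf.~\cite{AGM}), there is an $n$-dimensional subspace $F\subseteq\R^{2n}$ on which $\|z\|_2\le C'\|z\|_1/\sqrt n$, for an absolute constant $C'$. Let $P=F\cap[-1,1]^{2n}$, and identify $F$ isometrically with $\R^n$. Theorem~\ref{thm:width}, applied to the functions $C'(1\pm x_i)/\sqrt n$, gives $\gw(R)=\O(\sqrt n\log^4m)$. By Vaaler's theorem~\cite{Vaa}, $P$ has volume at least $2^n$. By Urysohn's inequality (cf.~\cite{AGM}), its Gaussian width is at least that of a Euclidean ball of the same volume, which is $\Omega(n)$. This proves the lower bound.

For the converse, we may assume that $P$ is full-dimensional. The orthogonal projection of $[-1,1]^{2n}$ onto $F$ has support function $\|z\|_1$, so it is within a constant factor of a Euclidean ball. By John's theorem, $P$ is within a factor $\sqrt n$ of an ellipsoid. Hence $P$ is within $\O(\sqrt n)$ of a linear image of the cube. The cube is the set of feasible flows on $2n$ loops.
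\end{proof}

\section{Outlook}\label{sec:outlook}
Between any two core payments, a convex game behaves like a profit sharing graph up to a factor $\O(\log^{3/2}n)$. As a consequence, small fixed submodular flow models cannot approximate the core of every exchange with package bids.

The main open question is the true order of $K_n$. Our proof loses $\sqrt{\log n}$ in a union bound over the edge directions and $\log n$ in the mean of the truncated weights, and we have not ruled out an absolute constant. It is also open whether a single bijection suffices in Corollary~\ref{cor:matroid} with a polylogarithmic factor. Finally, when $y$ is the EA, one may ask for a polylogarithmic traffic bound in which player $i$ pays player $j$ only if $y_i\ge y_j$.

\end{document}
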